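# A Sharp Tail Condition for the Termination of Greedy Growing for Tree-Structured Vector Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract**—The greedy growing algorithm designs a tree-structured vector quantizer by repeatedly splitting the cell that offers the largest decrease in distortion per added bit. For sources having a density with bounded support, Nobel and Olshen proved that it terminates under every rate constraint, and that its distortion vanishes when it runs unconstrained. They also showed that both conclusions fail for the exponential distribution. We prove that the exponential tail is the threshold in every dimension. Both conclusions hold for every nonatomic source whose tail distortion decays faster than exponentially along some sequence of radii, and no weaker bound on the tail suffices. Necessary and sufficient conditions are given for log-concave sources and for scalar sources. We also determine the exponent of convergence for generalized Gaussian sources. For a spherical Gaussian in $\mathbb R^k$, the squared error after $r$ splits is $r^{-1/k+o(1)}$, whereas optimal quantizers of the same size achieve order $r^{-2/k}$. Finally, structural consistency is extended to unbounded sources.

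**Index Terms**—Greedy algorithms, tree-structured vector quantizers, unbounded sources, rates of convergence, structural consistency.

## I. INTRODUCTION

A tree-structured vector quantizer (TSVQ) encodes a vector by a sequence of binary nearest-neighbor decisions, and its rate is the expected number of decisions. The greedy growing algorithm of Riskin and Gray [12] and Balakrishnan [1] builds the tree by successive splits. At each step it chooses the split with the best ratio of distortion saved to rate spent, and it usually stops when a target rate is reached.

An infinite tree can have finite expected depth, so the target may never be reached. Nobel and Olshen [10] ruled this out for sources having a density with bounded support. Here we remove both assumptions and find how heavy the tail of the source may be.

### A. Greedy Growing and Unbounded Sources

The ratio used by the algorithm depends only on the conditional distribution within a cell. A remote cell of tiny probability therefore competes on equal terms with a central one. For an exponential source, the unbounded cell has the same conditional distribution, up to translation, at every step. It is split forever, and the rest of the tree is never refined [10, Sec. V].

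To exclude this for lighter tails, one must compare the probability of a cell with its distance from the origin. In several dimensions the difficulty is that a branch might wind around, losing probability while moving outward very slowly. We show that this cannot happen. Along any branch whose labels lie in a ball, the sum of the distances between sibling labels is at most a constant times the radius, provided the ratios stay above a fixed level.

### B. Relation to Previous Work

The closest results are Theorems 1–4 of [10], which are contained in Theorems 1 and 5 below. To our knowledge, termination has not previously been established even for multivariate Gaussian sources. Nobel [9] proved that distortion vanishes when splits maximize the decrease in distortion itself. That result does not decide the behavior of the ratio criterion, as the exponential example shows.

György, Linder, Chou, and Betts [5] found a tail threshold for a different question, namely whether an optimal entropy-constrained quantizer has finitely many codewords. Under squared error their threshold is the Gaussian tail.

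Our bound on branches is related to the rectifiability of self-contracted curves. Its averaging step adapts the mean-width argument of Manselli and Pucci [8] and Daniilidis, David, Durand-Cartagena, and Lemenant [3]. Stepanov and Teplitskaya [13] used an induction on dimension for such curves. The labels along a branch need not be self-contracted, so we give a separate proof.

Lemma 2 uses the device of testing a quantizer against one extra codeword, as in Luschgy and Pagès [7]. The compactness argument of Section VII follows [10] and Pollard [11].

### C. Summary of Results

Sections II and III give definitions and describe the algorithm. The main result is Theorem 1 of Section IV. It establishes vanishing distortion under a tail condition, together with termination at every rate below the entropy of the source. Both conclusions are uniform over all ways of resolving ties.

Section V shows that the condition is the weakest possible bound on the tail, and that it is necessary for log-concave sources (Theorem 2). It also gives an exact criterion for arbitrary scalar sources (Theorem 3). Section VI gives rates of convergence with the best possible exponent (Theorem 4). Section VII treats structural consistency and ergodic training sequences (Theorem 5). Two geometric lemmas are proved in the Appendices.

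## II. PRELIMINARIES

### A. Distortion Measures

Write $S(x,t)$ for the closed Euclidean ball with center $x$ and radius $t$. The letter $C$ denotes a positive constant that may change from line to line.

The distortion measure is $\rho(x,y)=\phi(\|x-y\|)$, where:

- $\rho1$: $\phi$ is continuous and strictly increasing on $[0,\infty)$, and $\phi(0)=0$.
- $\rho2$: There are $t_0\ge0$, $\alpha>0$, and $\beta\ge1$ such that $(t/s)^\alpha\le\phi(t)/\phi(s)\le(t/s)^\beta$ whenever $t\ge s\ge t_0$ and $s>0$.

Every *power distortion* $\phi(t)=t^p$, $p>0$, qualifies, with $t_0=0$, $\alpha=p$, and $\beta=\max(p,1)$.

For all $\zeta>0$ and $M\ge1$, these conditions imply

$$\sup_{t\ge\zeta}\frac{\phi(t/2)}{\phi(t)}<1,\qquad \sup_{t\ge\zeta}\frac{\phi(Mt)}{\phi(t)}<\infty,\qquad \phi(s+t)\le C\,(1+\phi(s)+\phi(t)).\tag{1}$$

Since $(1-d/s)^\beta\ge1-\beta d/s$, they also imply

$$\phi(s)-\phi(s-d)\le\beta d\,\phi(s)/s\qquad\text{for } d>0,\ s\ge2\max(d,t_0).\tag{2}$$

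Throughout, $X$ has a distribution $P$ on $\mathbb R^k$ with $E\phi(\|X\|)<\infty$. Its *tail distortion* is

$$\Psi_P(t)=\int_{\|x\|>t}\phi(\|x\|)\,dP(x).$$

The entropy $H(P)$ is measured in bits, and is infinite if $P$ is not discrete.

### B. Properties of Centroids

A *cell* is a convex Borel set $V$ with $P(V)>0$. When a cell is fixed, we put $\mu=P(\cdot\mid V)$ and

$$F(y)=\int\rho(x,y)\,d\mu,\qquad F(y,z)=\int\rho(x,y)\wedge\rho(x,z)\,d\mu .$$

Minimizers of these two functions are called *centroids* and *centroid pairs*. The *gain* of $V$ is

$$g(V)=\min_yF(y)-\min_{y,z}F(y,z).$$

This is the ratio $\Delta D^*(V)/\Delta R(V)$ of [10]. It is zero if $\mu$ is a point mass. A pair $(a,b)$ splits $V$ into $V_a=\{x\in V:\|x-a\|\le\|x-b\|\}$ and $V_b=V\setminus V_a$.

**Lemma 1:** Centroids exist and lie in $\overline V$. If $\mu$ is not a point mass, then $g(V)>0$ and a centroid pair exists. In that case, for every centroid pair $(a,b)$, we have $a\ne b$, and $V_a,V_b$ are cells having $a,b$ as respective centroids.

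*Proof:* Compactify $\mathbb R^k$ by one point and set $\rho(x,\infty)=\infty$. Both functions $F$ are lower semicontinuous by Fatou's lemma, so their minima are attained. A point outside $\overline V$ is strictly improved by its projection onto $\overline V$.

If $c$ is a centroid and $z\neq c$ is in the support of $\mu$, then $F(c,z)<F(c)$. Hence $g(V)>0$. It follows that each component of an optimal pair is strictly the nearer one on a set of positive measure. In particular, the components are finite and distinct. If $a$ were not a centroid of $V_a$, replacing it by one would decrease $F(a,b)$. The same holds for $b$. □

Define

$$G(y,z)=F(y)-F(y,z)=\int\big(\rho(x,y)-\rho(x,z)\big)^+d\mu,\qquad\Gamma(y)=\sup_zG(y,z).$$

For a centroid $c$ and a centroid pair $(a,b)$, the definitions give

$$\Gamma(c)\le g(V)\le\Gamma(b)=G(b,a).\tag{3}$$

**Lemma 2:** For each $\zeta>0$ there is $K(\zeta)$, depending also on $k$ and $\phi$, such that for every cell, every $y$, and every $t\ge\zeta$,

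$$\mu\{\|x-y\|>t\}\le K(\zeta)\,\Gamma(y)/\phi(t).$$

For all positive $t\ge2t_0$, the constant may be taken to be $K_0=9^k(1-2^{-\alpha})^{-2}$.

*Proof:* Let $\vartheta=\sup_{s\ge\zeta}\phi(s/2)/\phi(s)<1$. The shell $\{t<\|x-y\|\le2t\}$ can be covered by $9^k$ balls of radius $t/2$. If $x$ is in the shell and in the ball with center $z$, then $\rho(x,y)-\rho(x,z)\ge(1-\vartheta)\phi(t)$. The shell therefore has measure at most $9^k\Gamma(y)/((1-\vartheta)\phi(t))$.

Apply this at the radii $2^jt$, $j\ge0$, and use $\phi(2^jt)\ge\vartheta^{-j}\phi(t)$. This gives $K(\zeta)=9^k(1-\vartheta)^{-2}$. If $\zeta\ge2t_0$, then $\vartheta\le2^{-\alpha}$. □

## III. THE GREEDY GROWING ALGORITHM

### A. Description of the Algorithm

Start with a root whose cell is $\mathbb R^k$, labeled by a centroid. To *split* a terminal cell $V$ of positive gain, choose a centroid pair $(a,b)$ and attach children with cells $V_a,V_b$ and labels $a,b$. A tree obtained by finitely many splits, in any order, is *admissible*.

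The quantizer $Q_T$ maps each terminal cell of $T$ to its label. With $V$ ranging over the terminal cells, put

$$D(T)=E\rho(X,Q_T(X)),\qquad R(T)=\sum_V\operatorname{depth}(V)P(V),\qquad g(T)=\max_Vg(V).$$

A *run* of the algorithm is a sequence $T_0,T_1,\dots$ in which $T_0$ is the root and $T_{r+1}$ comes from $T_r$ by splitting a terminal cell of largest gain. If $g(T_r)=0$, we set $T_{r+1}=T_r$. Ties between cells or between pairs may be resolved arbitrarily. Along a run, $D$ is nonincreasing, $R$ is nondecreasing, and

$$D(T_r)-D(T_{r+1})=g(T_r)\,\big(R(T_{r+1})-R(T_r)\big).\tag{4}$$

Under a *rate constraint* $B$, the run is stopped just before its rate would exceed $B$.

*Remark:* Condition $\rho2$ is no restriction when $P$ has bounded support. By projection, all labels then lie in the convex hull of the support. If the hull has diameter at most $d$, one can replace $\phi(t)$ by $\phi(d)t/d$ for $t\ge d$ without changing any run. Thus every source and distortion measure in the theorems of [10] is covered here.

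### B. Stalling

**Definition:** A run *stalls* if $\inf_rg(T_r)>0$.

For nonatomic sources, the following proposition shows that a run satisfies $R(T_r)\to\infty$ if and only if $D(T_r)\to0$, and that both hold exactly when it does not stall.

**Proposition 1:**

a) If $T^{(m)}$ are admissible trees with $g(T^{(m)})\to0$, then $D(T^{(m)})\to0$ and $\liminf R(T^{(m)})\ge H(P)$.

b) If a run stalls, then $\lim R(T_r)<\infty$. If in addition $P$ has no atoms, then $\lim D(T_r)>0$.

*Proof a):* Put $Y_m=Q_{T^{(m)}}(X)$. Lemma 2 and (3), applied in each terminal cell, give

$$\Pr\{\|X-Y_m\|>t\}\le K(t)\,g(T^{(m)})/\phi(t).\tag{5}$$

Hence $Y_m\to X$ in probability. If $c$ is a centroid of $V$, then (1) gives

$$\phi(\|c\|)\le C(1+F(0)+F(c))\le C(1+2F(0)).$$

Thus $\phi(\|Y_m\|)\le C(1+2E[\phi(\|X\|)\mid\mathcal F_m])$, where $\mathcal F_m$ is generated by the terminal cell containing $X$. Conditional expectations of a fixed integrable variable are uniformly integrable. By (1), so are the variables $\rho(X,Y_m)$. Therefore $D(T^{(m)})\to0$.

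Let $\xi$ be a finite partition of $\mathbb R^k$ into sets with $P$-null boundaries, and let $\xi(x)$ be the member containing $x$. Kraft's inequality gives

$$R(T^{(m)})\ge H(\xi(Y_m))\longrightarrow H(\xi(X)).$$

Along a refining sequence of such partitions that generates the Borel sets, $H(\xi(X))$ tends to $H(P)$.

*Proof b):* By (4), $R(T_r)\le D(T_0)/\inf_jg(T_j)$. If every node were eventually split, the minimum depth of a terminal node would tend to infinity, and so would the rate. Hence some cell remains terminal forever. It contributes a fixed positive distortion when $P$ has no atoms. □

## IV. PERFORMANCE ON A FIXED DISTRIBUTION

With the convention $\log0=-\infty$, our tail condition is

$$\liminf_{t\to\infty}\frac{\log\Psi_P(t)}{t}=-\infty.\tag{T}$$

It holds whenever $Ee^{\lambda\|X\|}<\infty$ for every $\lambda$. In particular, it holds for all bounded sources and all finite Gaussian mixtures.

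**Theorem 1:** Let $P$ be any distribution on $\mathbb R^k$ that satisfies (T). Then:

a) $D(T_r)\to0$ as $r\to\infty$, uniformly over all runs.

b) For each $B<H(P)$ there is an integer $M$ such that $R(T_M)>B$ in every run.

In particular, unless $P$ is discrete with finite entropy, $R(T_r)\to\infty$ uniformly over all runs, and the algorithm terminates under every finite rate constraint.

The proof rests on three lemmas. The first shows that the distance between sibling labels controls the other features of a split.

**Lemma 3:** For each $\eta>0$ there are $\delta_0>0$ and $A\ge1$, depending only on $k,\phi,\eta$, with the following property. If $g(V)\ge\eta$, $(a,b)$ is a centroid pair for $V$, and $\delta=\|a-b\|$, then:

a) $\delta\ge\delta_0$.

b) $\mu(V_a)$ and $\mu(V_b)$ are at least $\eta/(2\phi(A\delta))$.

c) Every centroid of $V$ is within $A\delta$ of both $a$ and $b$.

For a power distortion, $A$ can be chosen independently of $\eta$, with $\delta_0=(\eta/2)^{1/p}/A$.

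*Proof:* Put $\Gamma=\Gamma(b)=G(b,a)\ge\eta$, $K_1=4\beta2^\beta K_0$, and $\tau=\max(K_1\delta,2t_0)$. If $t\ge\tau$ and $t<\|x-b\|\le2t$, then (2) gives

$$\rho(x,b)-\rho(x,a)\le\beta2^\beta\delta\,\phi(t)/t .$$

By Lemma 2, this shell contributes at most $\beta2^\beta K_0\Gamma\delta/t$ to the integral defining $G(b,a)$. Summing over $t=2^j\tau$, we find that the complement of $S(b,\tau)$ contributes at most $\Gamma/2$. The integrand vanishes unless $x$ is strictly nearer to $a$. Hence

$$\Gamma/2\le\omega\,\mu\big(V_a\cap S(b,\tau)\big),\qquad \omega=\max_{0\le s\le\tau}\big[\phi(s)-\phi((s-\delta)^+)\big]\le\phi(\tau).\tag{6}$$

Uniform continuity shows that $\omega\to0$ as $\delta\to0$. This proves a). Set

$$A=(1+3^{1/\alpha})\max(K_1,2t_0/\delta_0),$$

so that $(1+3^{1/\alpha})\tau\le A\delta$. The bound on $\mu(V_a)$ now follows from (6).

Let $c$ be a centroid and put $d=\|c-b\|$. If $d\ge2\tau$, then (3) and (6) give

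$$\mu(S(b,\tau))\,[\phi(d-\tau)-\phi(\tau)]\le G(c,b)\le\Gamma\le2\mu(S(b,\tau))\,\phi(\tau).$$

Thus $\phi(d-\tau)\le3\phi(\tau)$, and $\rho2$ yields $d\le(1+3^{1/\alpha})\tau$. This bound also holds if $d<2\tau$. Exchanging $a$ and $b$ completes b) and c).

For a power distortion, $t_0=0$, and b) gives the stated value of $\delta_0$. □

The next lemma shows that a split with a remote label saves little distortion.

**Lemma 4:** Let $t>t_0$. If a centroid pair for $V$ has a component outside $S(0,4t)$, then $P(V)g(V)\le3^\beta\Psi_P(t)$.

*Proof:* Let the pair be $(a,b)$, with $\|a\|>4t$.

Suppose first that $\|b\|\le\|a\|/2$. Any $x$ strictly nearer to $a$ than to $b$ satisfies $\|x\|>\|a\|/4>t$, and hence $\|x-b\|\le3\|x\|$. Therefore

$$g(V)\le G(b,a)\le3^\beta\int_{\|x\|>t}\phi(\|x\|)\,d\mu.$$

Otherwise both components have norm greater than $2t$. Every point of $S(0,t)$ is then nearer to the origin than to either of them, so

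$$g(V)\le F(0)-F(a,b)\le\int_{\|x\|>t}\phi(\|x\|)\,d\mu.$$

In both cases, multiply by $P(V)$. □

The third lemma is purely geometric, and is proved in Appendix I.

**Lemma 5:** For every $k$ and $A\ge1$ there is a constant $C_0=C_0(k,A)$ with the following property. Let $a_i\neq b_i$, $1\le i\le n$, be points of $S(0,L)\subset\mathbb R^k$. Put $\delta_i=\|a_i-b_i\|$ and $\Omega_i=\{y:\|y-a_i\|\le\|y-b_i\|\}$. Suppose that

i) $a_j,b_j\in\Omega_i$ whenever $j>i$;

ii) $\|a_i-a_{i-1}\|\le A\delta_i$ for $i\ge2$.

Then $\sum_{i=1}^n\delta_i\le C_0L$.

**Definition:** An admissible tree is *$\eta$-steep* if each of its internal cells has gain at least $\eta$.

**Proposition 2:** For each $\eta>0$ there is $\lambda=\lambda(k,\phi,\eta)>0$ such that the following holds. If $t>t_0$ and

$$3^\beta\Psi_P(t)<\eta\,e^{-\lambda t},\tag{7}$$

then every $\eta$-steep tree has all its nonroot labels in $S(0,4t)$ and has depth at most $4C_0t/\delta_0$. For a power distortion, $\lambda\le C(k,p)\,\eta^{-1/p}$.

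*Proof:* Take $A$ and $\delta_0$ from Lemma 3, and define

$$\kappa=\sup_{\delta\ge\delta_0}\frac1\delta\log\frac{2\phi(A\delta)}{\eta},\qquad\lambda=4C_0\kappa .$$

By $\rho2$, $\kappa$ is positive and finite. For a power distortion the logarithm equals $p\log(\delta/\delta_0)$, so $\kappa\le p/\delta_0$.

Consider a branch $\mathbb R^k=V_0\supset V_1\supset\dots\supset V_n$ of an $\eta$-steep tree. Let $a_i$ label $V_i$, and let $b_i$ label its sibling. Suppose that all these labels, for $1\le i\le n$, lie in $S(0,4t)$.

Lemma 1 gives hypothesis i) of Lemma 5. Since $a_{i-1}$ is a centroid of $V_{i-1}$, Lemma 3 c) gives hypothesis ii). Hence $\sum\delta_i\le4C_0t$. Parts a) and b) of Lemma 3 then give

$$n\le4C_0t/\delta_0,\qquad P(V_n)\ge\prod_{i=1}^ne^{-\kappa\delta_i}\ge e^{-\lambda t}.\tag{8}$$

Now suppose that some internal cell has a child labeled outside $S(0,4t)$. Choose such a cell $V$ of least depth. Then (8) applies to the branch ending at $V$, and Lemma 4 gives

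$$\eta e^{-\lambda t}\le P(V)g(V)\le3^\beta\Psi_P(t).$$

This contradicts (7). Thus every nonroot label lies in the ball, and (8) bounds the depth. □

*Proof of Theorem 1:* Fix $\eta>0$. By (T), some $t>t_0$ satisfies (7). Proposition 2 therefore provides an integer $N(\eta)$ such that every $\eta$-steep tree has fewer than $N(\eta)$ internal nodes.

Every run must contain a tree $T_j$ with $j<N(\eta)$ and $g(T_j)<\eta$. Otherwise $T_{N(\eta)}$ would be $\eta$-steep and have $N(\eta)$ internal nodes. By monotonicity, every run satisfies, for $r\ge N(\eta)$,

$$D(T_r)\le\sup_{g(T)<\eta}D(T),\qquad R(T_r)\ge\inf_{g(T)<\eta}R(T),$$

where $T$ ranges over admissible trees. Let $\eta\to0$ and apply Proposition 1 a). □

## V. COUNTEREXAMPLES AND EXACT CRITERIA

### A. Sharpness of the Tail Condition

We use Borell's lemma [2]. If $\mu$ has a log-concave density and $\mu(S(y,t))\ge\vartheta>1/2$, then

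$$\mu\{\|x-y\|>st\}\le\Big(\frac{1-\vartheta}{\vartheta}\Big)^{(1+s)/2}\qquad\text{for }s\ge1.\tag{9}$$

**Theorem 2:** The following hold in every dimension.

a) Suppose that $P$ has a density $f$, and that for some $\kappa>0$ we have $f(x+y)\ge\kappa f(x)$ whenever $\|y\|\le1$. Then every run stalls.

b) Let $\Psi$ be a positive function with $\liminf_{t\to\infty}t^{-1}\log\Psi(t)>-\infty$. Then there is an absolutely continuous $P$ for which $\Psi_P(t)\le\Psi(t)$ for all large $t$ and every run stalls.

c) Suppose that $P$ has a log-concave density. If $Ee^{\lambda\|X\|}<\infty$ for every $\lambda$, then no run stalls. Otherwise every run stalls.

*Proof a):* Every admissible tree has an unbounded terminal cell $V$. This cell is convex and has nonempty interior, so $V^\circ+e\subseteq V^\circ$ for some unit vector $e$.

Let $c$ be its label, and put $m=\mu\{\|x-c\|>1/3\}$. Translation by $e$ carries $V^\circ\cap S(c,1/3)$ into $V\setminus S(c,1/3)$. Thus $m\ge\kappa(1-m)$. Lemma 2 and (3) now give

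$$g(V)\ge\frac{\kappa}{1+\kappa}\cdot\frac{\phi(1/3)}{K(1/3)},$$

and this bound does not depend on the tree.

*Proof b):* The density proportional to $e^{-\lambda\|x\|}$ satisfies a), and has $\Psi_P(t)\le e^{-\lambda t/2}$ for large $t$. Take $\lambda$ sufficiently large.

*Proof c):* The first assertion follows from Theorem 1 and Proposition 1 b). Conversely, suppose that some run does not stall, and fix $\vartheta\in(1/2,1)$. By Lemma 2, the run contains a tree in which every terminal cell, with label $c$, satisfies $\mu(S(c,1))\ge\vartheta$.

Each of these conditional distributions is log-concave. By (9), it has exponential moments of every order $\lambda<\frac12\log(\vartheta/(1-\vartheta))$. The same is true of $P$, which is a finite mixture of them. Let $\vartheta\to1$. □

Part a) covers Laplace densities, Student densities with finite distortion, and densities proportional to $\exp(-\|x\|^\gamma)$ with $0<\gamma\le1$. When $\gamma>1$, the last of these satisfies (T).

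### B. Scalar Sources

In one dimension there is an exact criterion for every distribution.

**Theorem 3:** Let $k=1$, and consider the following property:

$$\text{for every }\epsilon>0\text{ there is }t\in\mathbb R\text{ such that }\ \sup_{s>0}\phi(s)\Pr\{X>t+s\}\le\epsilon\Pr\{X\ge t\}.\tag{10}$$

If both $X$ and $-X$ have this property, then no run stalls. Otherwise every run stalls.

*Proof:* Suppose that some run does not stall. Given $\epsilon$, choose $\zeta>0$ with $\phi(2\zeta)\le\epsilon$. Take a tree in the run with $g(T)<\eta$, where $\eta$ is small. Let $V$ be its rightmost terminal cell, with label $c$ and left endpoint $m\ge-\infty$. Put $t=\max(m,c-\zeta)$.

For small $\eta$, Lemma 2 gives $\Pr\{X\ge t\}\ge P(V)/2$. For $s\ge2\zeta$, Lemma 2 and (1) give

$$\phi(s)\Pr\{X>t+s\}\le\phi(s)P(V)\,\mu\{|x-c|>s/2\}\le C(\zeta)\,\eta\,P(V).$$

This is at most $\epsilon\Pr\{X\ge t\}$ when $\eta$ is small. For $s<2\zeta$ the required inequality is immediate. Thus $X$ satisfies (10), and by symmetry so does $-X$.

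Conversely, suppose that both satisfy (10), and that some run has $\inf_rg(T_r)=\eta>0$. The constants below depend only on $\phi$ and $\eta$. The union of the trees has an infinite branch $V_0\supset V_1\supset\cdots$, all of whose cells have gain at least $\eta$.

The labels of the siblings of the $V_i$ are at least $\delta_0/2$ apart, and all but finitely many lie in any given $\overline{V_i}$. Hence no $V_i$ is bounded. After a reflection, we may assume that $V_1,V_2,\dots$ are right half-lines. Their left endpoints increase by at least $\delta_0/2$ at each step.

Fix $\epsilon$ and take $t$ from (10). Let $V$ be the first cell on the branch that is cut at a point $m\ge t$. Then $V\supseteq[t,\infty)$, so

$$\mu\{x>m+s\}\le\epsilon/\phi(s)\qquad\text{for all }s>0.\tag{11}$$

Let $W$ be the right child of $V$, with label $m+\delta/2$. Write $x=m+s$. Since the label is a centroid of $W$,

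$$\int_W\big[\phi(|s-\delta/2|)-\phi(s)\big]\,d\mu\le0.$$

For $0\le s\le\delta/8$, the integrand is at least $\phi(\delta/4)-\phi(\delta/8)\ge\phi(\delta)/C$. For $s>\delta/8$, it is at least $-C\delta\phi(s)/s$. This last bound follows from (2) when $s\ge\max(\delta,2t_0)$, and from $s\le C\delta$ otherwise. With $s_j=2^j\delta/8$, (11) and (1) therefore yield

$$\phi(\delta)\,\mu\big(W\cap[m,m+\delta/8]\big)\le C\sum_{j\ge0}\frac{\delta\,\phi(2s_j)}{s_j}\cdot\frac{\epsilon}{\phi(s_j)}\le C\epsilon .$$

Another use of (11) gives $\mu(W)\le C\epsilon/\phi(\delta)$. But Lemma 3 b) and (1) give $\mu(W)\ge1/(C\phi(\delta))$. These bounds are incompatible for small $\epsilon$. □

For $k\ge2$, Theorem 2 b) shows that (T) is optimal among bounds on the tail. We do not claim that it is necessary for each individual distribution.

## VI. RATES OF CONVERGENCE

Even when the algorithm does not stall, splits of remote cells slow it down. The next theorem measures this effect.

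**Theorem 4:** Let $\rho(x,y)=\|x-y\|^p$ with $p>0$. Let $\gamma>1$ and $\gamma'=\gamma/(\gamma-1)$, and suppose that $E\exp(\lambda_0\|X\|^\gamma)<\infty$ for some $\lambda_0>0$. There is $C=C(P,p,\gamma)$ such that the following hold for every run and every $r\ge2$.

a) $D(T_r)\le C\,r^{-p/(k\gamma')}(\log r)^{1+p/\gamma'}$.

b) If $P$ has a bounded density and $R(T_r)\le B$, then $r\le2^{\gamma'B}(B+2)^C$.

c) If $P$ has density proportional to $\exp(-\|x\|^\gamma)$, then $D(T_r)\ge C^{-1}r^{-p/(k\gamma')}$.

The bounds in a) and c) differ only by a power of $\log r$. For a spherical Gaussian source and squared error they give

$$D(T_r)=r^{-1/k+o(1)}.$$

By Zador's theorem [4], the best quantizer with $r+1$ codewords has distortion of order $r^{-2/k}$. Thus greedy growing attains exactly half the optimal exponent in the number of codewords. Under the rate constraint $B$, it stops within $4^B(B+2)^C$ iterations.

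We need three more lemmas. The first is proved in Appendix II.

**Lemma 6:** Suppose that an admissible tree has $N$ terminal nodes, that its nonroot labels lie in $S(0,L)$, and that sibling labels are at least $\delta_0$ apart. Then

$$N\le C(k)\big(1+L\delta_0^{-1}\log_2N\big)^k.$$

**Lemma 7:** Let $P$ have a log-concave density, and let $\rho$ be a power distortion. Every $\eta$-steep tree with at least one split satisfies $D(T)\ge\eta/C(k,p)$.

*Proof:* Let $V_a$ be a terminal cell, with label $a$, sibling label $b$, and parent $V$. By (9), for every $u>0$,

$$\mu(S(y,t))\ge2/3\quad\Longrightarrow\quad\int\|x-y\|^u\,d\mu\le C(u)\,t^u.\tag{12}$$

Put $\Gamma=\Gamma(b)$ and $q=\mu(V_a)$. Lemma 2 allows us to apply (12) with $y=b$ and $t^p=3K_0\Gamma$. By the Cauchy–Schwarz inequality,

$$\Gamma=G(b,a)\le\int_{V_a}\|x-b\|^p\,d\mu\le Cq^{1/2}\Gamma.$$

Hence $q\ge1/C$.

Let $\sigma^2$ be the largest eigenvalue of the covariance matrix of $\mu$. Chebyshev's inequality and (12), applied at the mean, give $\eta\le g(V)\le C\sigma^p$.

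The marginal of $\mu$ in a principal direction is log-concave with variance $\sigma^2$. Such a density is bounded by $1/\sigma$ [6, Lemma 5.5]. Therefore $\mu(S(a,q\sigma/4))\le q/2$. The conditional distortion in $V_a$ is consequently at least $\frac12(q\sigma/4)^p\ge\eta/C$. Average over the terminal cells. □

**Lemma 8:** In the setting of Theorem 4 c), every admissible tree with $g(T)<\eta$ has at least $C_*^{-1}\eta^{-k\gamma'/p}$ terminal nodes, where $C_*=C_*(k,p,\gamma)$.

*Proof:* Let $f$ be the density, and put

$$\epsilon=2^{-k-2},\qquad s=(K_0\eta/\epsilon)^{1/p},\qquad t=(5\gamma s)^{-1/(\gamma-1)}.$$

Let $V$ be a terminal cell with label $c$, and put $U=V\cap S(c,s)$. By Lemma 2, $\mu(U)\ge1-\epsilon$. We claim that $V\cap S(0,t)\subseteq S(c,8s)$.

Suppose instead that $x\in V\cap S(0,t)$ has $d=\|x-c\|>8s$. Put $\theta=4s/d<1/2$. For $y\in U$, the point $y'=(1-\theta)y+\theta x$ lies in $V$ and satisfies

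$$\|y'-c\|\ge3s,\qquad\|y'-y\|\le5s.$$

If $\|y\|\ge\|x\|$, then $f(y')\ge f(y)$. Otherwise both $y$ and $y'$ lie in $S(0,t)$, and

$$f(y')\ge f(y)\exp(-5s\gamma t^{\gamma-1})=f(y)/e.$$

The map $y\mapsto y'$ has Jacobian at least $2^{-k}$. Thus $\mu(V\setminus U)\ge2^{-k}e^{-1}(1-\epsilon)>\epsilon$, a contradiction.

The balls $S(c,8s)$ about the terminal labels therefore cover $S(0,t)$. Comparing volumes shows that there are at least $(t/(8s))^k$ of them, which is the stated bound. □

*Proof of Theorem 4 a):* The moment assumption gives $\Psi_P(t)\le C\exp(-\lambda_0t^\gamma/2)$. For $0<h\le1/2$, put

$$\eta=h^p,\qquad t=C_1h^{-1/(\gamma-1)}.$$

Then $t^\gamma=C_1^\gamma h^{-\gamma'}$, while the exponent in (7) satisfies $\lambda t\le CC_1h^{-\gamma'}$. Since $\gamma>1$, a sufficiently large $C_1\ge1$ makes (7) hold for all such $h$. Enlarge $C_1$ so that $S(0,4t)$ also contains every centroid of $\mathbb R^k$.

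By Proposition 2 and Lemma 6, an $\eta$-steep tree with $N\ge2$ terminal nodes satisfies

$$N\le C_2\,(h^{-\gamma'}\log N)^k.\tag{13}$$

Let $T$ be the first tree of the run with $g(T)<\eta$. It is $\eta$-steep, so all its labels lie in $S(0,4t)$. Put $Z=\|X-Q_T(X)\|$. As in (5), $\Pr\{Z>s\}\le K_0\eta/s^p$. Moreover, $Z>8t$ implies that $\|X\|>4t$ and $Z\le2\|X\|$. Hence

$$D(T)\le h^p+\int_h^{8t}\frac{pK_0\eta}{s}\,ds+2^p\Psi_P(t)\le Ch^p\log(1/h).\tag{14}$$

For large $r$, define $h$ by $C_2(h^{-\gamma'}\log(r+1))^k=r$. By (13), no $\eta$-steep tree has $r+1$ terminal nodes. Thus $T$ occurs before step $r$, and (14) gives a). The remaining values of $r$ are covered by enlarging $C$.

*Proof b):* A bounded density has differential entropy at least $-\log_2\sup f$. A random vector $Y$ has differential entropy at most $(k/p)\log_2E\|Y\|^p+C(k,p)$. Kraft's inequality and the Shannon lower bound therefore give

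$$R(T_r)\ge I(X;Q_{T_r}(X))\ge(k/p)\log_2(1/D(T_r))-C.$$

By a), $R(T_r)\ge(\log_2r)/\gamma'-C\log_2\log_2r-C$. If $R(T_r)\le B$, this first gives $\log_2r\le C(B+1)$. Substituting that bound into the double logarithm gives b).

*Proof c):* Choose $\eta$ so that $C_*^{-1}\eta^{-k\gamma'/p}=r+2$. By Lemma 8, $g(T_j)\ge\eta$ for all $j\le r$. Thus $T_r$ is $\eta$-steep, and Lemma 7 applies. □

## VII. STRUCTURAL CONSISTENCY

As in [10], let $\mathcal S(P,B)$ be the set of trees that occur in some run for $P$ and have rate at most $B$ under $P$.

**Theorem 5:** Suppose that $P$ satisfies (T) and gives zero probability to every hyperplane. Let $P_n\to P$ weakly, with

$$\int\phi(\|x\|)\,dP_n\to\int\phi(\|x\|)\,dP.$$

Fix $\epsilon>0$ and $B<\infty$. For all large $n$, each $T\in\mathcal S(P_n,B)$ can be matched to some $T'\in\mathcal S(P,B)$ so that:

i) the two rooted trees are isomorphic;

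ii) corresponding labels are within $\epsilon$;

iii) $P\{x:\|Q_T(x)-Q_{T'}(x)\|>\epsilon\}<\epsilon$.

In particular, the conclusion holds almost surely for the empirical distributions of a stationary ergodic sequence with marginal $P$.

*Proof:* By Skorokhod's representation, take $X_n\sim P_n$ with $X_n\to X$ almost surely. The moment assumption makes $\phi(\|X_n\|)$ uniformly integrable. Hence $\sup_n\Psi_{P_n}(t)\to0$ as $t\to\infty$.

*Step 1 [One cell]:* Let a cell $V$ be cut out by the bisectors of finitely many pairs of distinct points. Let $V_n$ be cut out, with the same choices of side, by pairs converging to these. Since hyperplanes are $P$-null, $1_{V_n}(X_n)\to1_V(X)$ almost surely. Thus $P_n(V_n)\to P(V)$. By (1) and uniform integrability, whenever $(y_n,z_n)\to(y,z)$,

$$\int_{V_n}\rho(x,y_n)\wedge\rho(x,z_n)\,dP_n\to\int_V\rho(x,y)\wedge\rho(x,z)\,dP.\tag{15}$$

The centroids of $V_n$ under $P_n$ stay bounded. Indeed, their costs are bounded, and the part of $V_n$ in some fixed ball has probability bounded away from zero. By (15), their limit points are centroids of $V$, and the optimal one-point costs converge.

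Testing with a centroid pair for $V$ now shows that the gain of $V_n$ under $P_n$ has lower limit at least $g(V)>0$. Lemma 4, applied to $P_n$, then shows that the centroid pairs of $V_n$ stay bounded. By (15), their limit points are centroid pairs for $V$, and the gains converge.

*Step 2 [Whole trees]:* Suppose that the theorem fails. Along a subsequence there are then runs $(T^{(n)}_r)_r$ for $P_n$ containing unmatched trees $T^{(n)}_{r_n}\in\mathcal S(P_n,B)$. Since $H(P)=\infty$, we may take $M$ from Theorem 1 b).

Pass to a subsequence along which the root labels converge. Then, for $r=0,\dots,M-1$ in turn, pass to a further subsequence along which the same node is split and its centroid pairs converge. By Step 1, the limiting node has largest gain and the limiting pair is optimal. We obtain the beginning $T_0,\dots,T_M$ of a run for $P$. For each $r\le M$, the trees $T_r^{(n)}$ have the shape of $T_r$, and their labels and rates converge to those of $T_r$.

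Since $R(T_M)>B$, we have $r_n<M$ for large $n$. We may therefore assume that $r_n=r$ is constant. Then $T_r\in\mathcal S(P,B)$, and the quantizers converge to $Q_{T_r}$ outside finitely many hyperplanes. So i)–iii) hold for large $n$, a contradiction.

For empirical distributions, the ergodic theorem gives both convergence hypotheses almost surely. □

## APPENDIX I
## THE LENGTH OF A BRANCH

*Proof of Lemma 5:* Put $u_i=(a_i-b_i)/\delta_i$, so that

$$\Omega_i=\{y:\langle y-b_i,u_i\rangle\ge\delta_i/2\}.$$

For an interval $I$ of indices, define

$$\ell(I)=\sum_{i\in I}\delta_i,\qquad\Omega(I)=\bigcap_{i\in I}\Omega_i,\qquad U(I)=\operatorname{conv}\big(\{0\}\cup\{u_i:i\in I\}\big).$$

By ii), $\|b_i-b_{i'}\|\le(A+1)\sum_{m=i}^{i'}\delta_m$ for $i<i'$. Put $\Lambda=2(A+1)$. Any indices $i_1<\dots<i_h$ in $I$ then satisfy

$$\sum_{s<h}\|b_{i_{s+1}}-b_{i_s}\|\le\Lambda\ell(I).\tag{16}$$

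Say that $I$ has *progress* $\epsilon$ if there are $i\in I$ and $\theta\in U(I)$ such that

$$\langle y-b_i,\theta\rangle\ge\epsilon\,\ell(I)\qquad\text{for every }y\in\Omega(I).$$

A singleton has progress $1/2$. If $J\subseteq I$ has progress $\epsilon$ and $\ell(J)\ge\ell(I)/2$, then $I$ has progress $\epsilon/2$.

Say that $I$ is *$(j,\epsilon)$-flat* if all $u_i$, $i\in I$, are within distance $\epsilon$ of a single $j$-dimensional linear subspace.

**Claim:** For $0\le j\le k$ there is $\epsilon_j\in(0,1/2]$, depending only on $j$ and $A$, such that every nonempty $(j,\epsilon_j)$-flat interval has progress $\epsilon_j$.

The claim implies the lemma. The whole index interval $I$ is $(k,\epsilon_k)$-flat, and $a_n\in\Omega(I)$. Since $\|\theta\|\le1$, we obtain $\epsilon_k\ell(I)\le2L$.

We prove the claim by induction. It is vacuous for $j=0$ with $\epsilon_0=1/2$. Given $\epsilon=\epsilon_{j-1}$, define

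$$\sigma=\frac{\epsilon}{8\Lambda},\qquad\nu=\frac{(\sigma\epsilon/4)^j}{2\,j!},\qquad\epsilon_j=\frac{\epsilon\nu}{16\Lambda}\le\frac\epsilon2 .$$

Let $I$ be $(j,\epsilon_j)$-flat with respect to a subspace $E$, and let $\pi$ be the orthogonal projection onto $E$.

*Step 1 [Division into blocks]:* Working from left to right, repeatedly remove from $I$ the shortest initial interval that is not $(j-1,\epsilon)$-flat. Call the removed intervals *blocks*. The remainder is empty or $(j-1,\epsilon)$-flat.

If the remainder carries at least half of $\ell(I)$, the induction hypothesis gives $I$ progress $\epsilon/2$, and we are done. We may therefore assume that the blocks together carry at least half of $\ell(I)$.

*Step 2 [Many directions for each block]:* A block $J$ consists of a $(j-1,\epsilon)$-flat interval, possibly empty, followed by a singleton. Hence $J$ has progress $\epsilon/2$. Let $z_J\in\{b_i:i\in J\}$ and $\theta_J\in U(J)$ witness this.

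For $y\in\Omega(J)$ and $i\in J$, (16) gives

$$\langle y-z_J,u_i\rangle\ge\langle b_i-z_J,u_i\rangle\ge-\Lambda\ell(J).$$

The same lower bound holds with any element of $U(J)$ in place of $u_i$. Put $\Theta_J=(1-\sigma)\theta_J+\sigma U(J)$, a subset of $U(J)$. Since $(1-\sigma)\epsilon/2-\sigma\Lambda\ge\epsilon/4$,

$$\langle y-z_J,\theta\rangle\ge\epsilon\,\ell(J)/4\qquad\text{for all }y\in\Omega(J),\ \theta\in\Theta_J.\tag{17}$$

The block $J$ is not $(j-1,\epsilon)$-flat, and $\|u_i-\pi u_i\|\le\epsilon/2$. So for every proper subspace of $E$, some $\pi u_i$ with $i\in J$ is farther than $\epsilon/2$ from that subspace. Choose $j$ such vectors successively, each far from the span of its predecessors. With the origin, they form a simplex in $\pi U(J)$ of volume at least $(\epsilon/2)^j/j!$. Therefore

$$\operatorname{vol}_j(\pi\Theta_J)\ge(\sigma\epsilon/2)^j/j!.\tag{18}$$

*Step 3 [A common direction]:* All the sets $\pi\Theta_J$ lie in the unit ball of $E$, whose volume is at most $2^j$. Integrate $\sum_J\ell(J)1_{\pi\Theta_J}$ over this ball and use (18). We obtain a point $\xi\in E$ and blocks $J_1,\dots,J_h$, listed from left to right, such that

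$$\xi\in\pi\Theta_{J_s}\ \text{ for each }s,\qquad\sum_{s=1}^h\ell(J_s)\ge\nu\,\ell(I).$$

Choose $\theta_s\in\Theta_{J_s}$ with $\pi\theta_s=\xi$, and write $z_s=z_{J_s}$. Every element of $U(I)$ is within $\epsilon_j$ of $E$, so $\|\theta_s-\theta_h\|\le2\epsilon_j$. By i), $z_{s+1}\in\Omega(J_s)$. For any $y\in\Omega(I)$, (16) and (17) now give

$$
\begin{aligned}
\langle y-z_1,\theta_h\rangle
&\ge\langle y-z_h,\theta_h\rangle+\sum_{s<h}\langle z_{s+1}-z_s,\theta_s\rangle-2\epsilon_j\sum_{s<h}\|z_{s+1}-z_s\|\\
&\ge\Big(\frac{\epsilon\nu}{4}-2\epsilon_j\Lambda\Big)\ell(I)=\frac{\epsilon\nu}{8}\,\ell(I)\ge\epsilon_j\,\ell(I).
\end{aligned}
$$

Thus $I$ has progress $\epsilon_j$. □

## APPENDIX II
## COUNTING TERMINAL CELLS

*Proof of Lemma 6:* Constants in this proof depend only on $k$. Let $U$ be a nonempty compact convex set. Write $W_j(U)$ for the sum of the $j$-volumes of its projections onto the $j$-dimensional coordinate subspaces. Write $M_j(U)$ for the largest $j$-volume of a simplex in $U$. Set $W_0=M_0=1$. Then

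$$M_j(U)\le W_j(U)\le CM_j(U).\tag{19}$$

The first inequality follows from the Cauchy–Binet formula. For the second, let $v_0,\dots,v_j$ be the vertices of a largest simplex in a convex body in $\mathbb R^j$. By Cramer's rule, the body lies in $\{v_0+\sum_it_i(v_i-v_0):|t_i|\le1\}$. Apply this to each projection of $U$, and note that a simplex in a projection lifts to a simplex in $U$ of no smaller volume.

Assign to the root the set $S(0,L)$. If a node $v$ has set $U_v$, assign to its children the intersections of $U_v$ with the two closed half-spaces of the split. By Lemma 1, each child's set contains its label. Let $\Sigma_v$ be the intersection of the two children's sets. It contains the midpoint of their labels.

A segment joining the sets of the two children $v',v''$ meets $\Sigma_v$. Hence the projections of these two sets intersect exactly in the projection of $\Sigma_v$, and

$$W_j(U_{v'})+W_j(U_{v''})=W_j(U_v)+W_j(\Sigma_v).\tag{20}$$

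In particular, $W_j(U_v)$ is at most the sum of $W_j$ over the terminal nodes of the subtree at $v$.

The label of either child $v'$ is at distance at least $\delta_0/2$ from the hyperplane containing $\Sigma_v$. Join this label to a largest $j$-simplex in $\Sigma_v$ and use (19). For $j<k$ this gives

$$W_j(\Sigma_v)\le C\delta_0^{-1}W_{j+1}(U_{v'}).\tag{21}$$

We now use the standard device of charging each split to the smaller subtree. At every internal node, apply (21) to the child whose subtree has fewer terminal nodes, breaking ties arbitrarily. A path from the root passes through at most $\log_2N$ such children.

Let $Z_j$ be the sum of $W_j$ over all terminal nodes. From (20) and (21),

$$Z_k\le CL^k,\qquad Z_j\le CL^j+C\delta_0^{-1}(\log_2N)\,Z_{j+1}\quad\text{for }j<k.$$

Since $Z_0=N$, iteration gives $N\le C\sum_{j=0}^k(L\delta_0^{-1}\log_2N)^j$, and the lemma follows. □
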